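\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{{\bf A short proof of Vixie's ball inclusion theorems for the $L^1$TV functional}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  For a binary input image $\chi_\Omega$, the Chan-Esedo\={g}lu $L^1$TV
  functional becomes the energy
  $E(\Sigma)=\Per(\Sigma)+\lambda|\Sigma\vartriangle\Omega|$ on subsets
  of $\R^n$. Vixie showed that a ball of radius $\frac n\lambda$ inside
  $\Omega$ can be added to any minimizer, and that a version of this
  survives when a somewhat larger ball lies in $\Omega$ up to a set of
  small measure. We prove both theorems in all dimensions at once,
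  starting from the definition of perimeter. The first needs only the
  divergence theorem for a smooth function on a ball. The second needs,
  in addition, the isoperimetric inequality with any positive constant.
  The proof also removes the restrictions on the radii and gives a
  single explicit bound for the admissible noise.
\end{abstract}

\section{Introduction}

A denoising method should keep the large shapes in an image, even when
noise has damaged them. For one variational method this can be made
into a precise statement about balls, and our purpose is to give that
statement a short and elementary proof.

The method replaces an input image $f:\R^n\to\R$ by a minimizer of the
\emph{$L^1$TV functional}
\begin{equation}
  F(u)\equiv\int|\nabla u|\,dx+\lambda\int|u-f|\,dx,\qquad\lambda>0.
\end{equation}
This is the functional of Rudin, Osher and Fatemi~\cite{rof} with an
$L^1$ \emph{fidelity term} in place of the quadratic one. Following
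work of Alliney~\cite{alliney} and Nikolova~\cite{nikolova} on discrete
signals, Chan and Esedo\={g}lu~\cite{ce} analyzed it in the continuum.
For a binary input $f=\chi_\Omega$ they reduced the problem to that of
minimizing
\begin{equation}
  \label{eq:E}
  E(\Sigma)\equiv\Per(\Sigma)+\lambda|\Sigma\vartriangle\Omega|
\end{equation}
over sets $\Sigma$. Allard~\cite{allard} developed the regularity theory
of the minimizers, and Duval, Aujol and Gousseau~\cite{dag} described
them for convex $\Omega$.

Vixie~\cite{vixie} proved two theorems that require no regularity or
convexity of $\Omega$. One concerns balls contained in $\Omega$, and the
other concerns balls from which noise has removed a small set. His
proofs, written out for $n=2$ and outlined for $n>2$, compare a minimizer
$\Sigma$ with the sets $\Sigma\cup B_r$. We keep these competitors. The
simplification comes from estimating their energy by an expression that
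is \emph{linear} in the added volume and valid at \emph{every} radius.
This one estimate gives the first theorem and the volume bound needed
for the second. A classical density argument then finishes the proof in
a few lines.

We state the theorems in Section~\ref{sec:results}.
Section~\ref{sec:cut} contains the only lemma, and
Section~\ref{sec:proof} deduces the theorems from it. In
Section~\ref{sec:disc} we compare the proof with earlier ones and
identify the sources of its ingredients.

Throughout, $n\geq2$, all sets are Lebesgue measurable, and $B_r$ is the
open ball of radius $r$ about a fixed center. A \emph{minimizer} is a
set of finite energy that minimizes~(\ref{eq:E}) among all measurable
sets. When $\Omega$ is bounded, as in~\cite{vixie}, minimizers
exist~\cite{ce}, but we have no other use for boundedness.

\section{Main Results ($n\geq2$)}
\label{sec:results}

Put $R\equiv n/\lambda$. Roughly speaking,
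\begin{enumerate}
\item[(1)] it costs nothing to add to $\Sigma$ a ball of radius $R$ that
  lies in $\Omega$, and
\item[(2)] if $\Omega$ nearly fills a ball of radius greater than $R$,
  then $\Sigma$ fills all of that ball except for a thin outer shell.
\end{enumerate}
To quantify (2), fix any $\kappa=\kappa(n)>0$ for which the
isoperimetric inequality
\begin{equation}
  \label{eq:iso}
  \Per(G)\geq n\kappa^{\frac1n}|G|^{\frac{n-1}{n}}
\end{equation}
holds for all bounded sets $G$. (See~\cite[Section 5.6.2]{eg}, or
Remark~\ref{rem:iso} below for a proof.) The best choice is the volume
$\alpha_n$ of the unit ball, but we do not need this fact.

\begin{thm}
  \label{th:include}
  Let $\Omega\subset\R^n$ and let $\Sigma$ be a minimizer. If
  $B_R\subset\Omega$, then $\Sigma\cup B_R$ is a minimizer. If
  $B_R\subset\Omega^c$, then $\Sigma\setminus B_R$ is a minimizer.
\end{thm}

\begin{thm}
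  \label{th:noise}
  Let $\hat r>R$ and $0<s<\hat r$, and set
  \begin{equation}
    \label{eq:delta}
    \delta\equiv\frac\kappa2\left(1-\frac R{\hat r}\right)
    \left(\frac2{\hat r-s}+\frac1R\right)^{-n}.
  \end{equation}
  Then for every $\Omega\subset\R^n$ and every minimizer $\Sigma$,
  \[
    |B_{\hat r}\setminus\Omega|<\delta
    \quad\Longrightarrow\quad |B_s\setminus\Sigma|=0 .
  \]
\end{thm}

\begin{cor}
  \label{cor:between}
  Let $U$ and $V$ be the unions of all open balls of radius $R$
  contained in $\Omega$ and in $\Omega^c$, respectively. If $\Sigma$ is
  a minimizer, then so is $(\Sigma\cup U)\setminus V$. The boundary of
  this set meets neither $U$ nor $V$.
\end{cor}

\begin{rem}
  Theorem~\ref{th:include} is Theorems 1 and 4 of~\cite{vixie}. Theorems
  2 and 5 of~\cite{vixie} follow from Theorem~\ref{th:noise} with
  $s=(1-\epsilon)R$, and the upper bounds imposed there on $\hat r$ and
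  $\epsilon$ are not needed. Since $E$ ignores null sets, the inclusion
  $B_s\subset\Sigma$ necessarily means $|B_s\setminus\Sigma|=0$. In
  particular, it implies that $\Sigma\cup B_s$ is a minimizer.
\end{rem}

\section{Cutting Along a Sphere}
\label{sec:cut}

For $w\in L^1_{\rm loc}(\R^n)$, the \emph{total variation} is
\begin{equation}
  \label{eq:TV}
  \TV(w)\equiv\sup\left\{\int w\,\dv\phi\,dx\;:\;
  \phi\in C^1_c(\R^n;\R^n),\ |\phi|\leq1\right\},
\end{equation}
and $\Per(A)\equiv\TV(\chi_A)$. We read off from the definition that
$\Per(A^c)=\Per(A)$, that $\TV(w)=\int|\nabla w|\,dx$ for smooth $w$,
and that $\TV$ is lower semicontinuous under $L^1_{\rm loc}$ convergence.

Given a set $\Sigma$, we denote the volume that $B_r$ adds to it by
\[
  v(r)\equiv|B_r\setminus\Sigma| .
\]
Polar coordinates show that $v$ is nondecreasing and locally Lipschitz,
with $v'(r)=H^{n-1}(\partial B_r\setminus\Sigma)$ for almost every $r$.

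\begin{lem}
  \label{lem:cut}
  If $\Per(\Sigma)<\infty$, then
  \begin{align}
    \Per(\Sigma\cup B_r)-\Per(\Sigma)&\leq\frac nr\,v(r)
      &&\text{for every }r>0,\label{eq:cut1}\\
    \Per(\Sigma\cup B_r)-\Per(\Sigma)&\leq2v'(r)-\Per(B_r\setminus\Sigma)
      &&\text{for a.e. }r>0.\label{eq:cut2}
  \end{align}
\end{lem}

{\noindent\bf Proof:} Place the center of the balls at the origin, and
let $u_k$ be the standard mollification of $\chi_{\Sigma^c}$ at scale
$1/k$. Then $0\leq u_k\leq1$ and $u_k\to\chi_{\Sigma^c}$ almost
everywhere. Moving the mollifier onto $\phi$ in~(\ref{eq:TV}) gives
$\int|\nabla u_k|\,dx\leq\Per(\Sigma)$. For fixed $r$, consider the
bounded sequences
\[
  a_k\equiv\int_{\partial B_r}u_k\,dH^{n-1},\qquad
  p_k\equiv\int_{B_r}|\nabla u_k|\,dx .
\]
Integrating by parts in~(\ref{eq:TV}), outside and inside the ball, we get
\[
  \TV(u_k\chi_{B_r^c})\leq\Per(\Sigma)-p_k+a_k,\qquad
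  \TV(u_k\chi_{B_r})\leq p_k+a_k .
\]
These two functions converge in $L^1_{\rm loc}$ to the characteristic
functions of $(\Sigma\cup B_r)^c$ and $B_r\setminus\Sigma$. Hence
\begin{align}
  \Per(\Sigma\cup B_r)-\Per(\Sigma)&\leq\liminf_{k\to\infty}\,(a_k-p_k),
    \label{eq:out}\\
  \Per(B_r\setminus\Sigma)&\leq\liminf_{k\to\infty}\,(a_k+p_k).
    \label{eq:in}
\end{align}

The field $x/r$ has length at most $1$ in $B_r$ and is the outer unit
normal on $\partial B_r$, so
\[
  a_k=\int_{B_r}\dv\Big(u_k\,\frac xr\Big)\,dx
  \leq p_k+\frac nr\int_{B_r}u_k\,dx .
\]
The last integral tends to $v(r)$, and so~(\ref{eq:out})
gives~(\ref{eq:cut1}).

For almost every $r$ we have $u_k\to\chi_{\Sigma^c}$ at $H^{n-1}$-almost
every point of $\partial B_r$, and therefore $a_k\to v'(r)$.
Adding~(\ref{eq:out}) and~(\ref{eq:in}) gives~(\ref{eq:cut2}).
$\blacksquare$

\begin{rem}
  \label{rem:iso}
  For completeness, here is the well known averaging proof
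  of~(\ref{eq:iso}) (compare~\cite{csc}). By mollification,
  $|G\vartriangle(G+y)|\leq|y|\Per(G)$. Assume $|G|>0$ and define $t$ by
  $\alpha_nt^n=2|G|$. Since $\int_{\R^n}|G\cap(G+y)|\,dy=|G|^2$, there
  is a $y$ with $|y|\leq t$ and $|G\cap(G+y)|\leq|G|/2$. Then
  $|G|\leq|G\vartriangle(G+y)|\leq t\Per(G)$, which is~(\ref{eq:iso})
  with $\kappa=\alpha_n/(2n^n)$.
\end{rem}

\section{Adding a Ball: proofs of Theorems~\ref{th:include} and~\ref{th:noise}}
\label{sec:proof}

Let $\Sigma$ be a minimizer and put
$\Delta E(r)\equiv E(\Sigma\cup B_r)-E(\Sigma)\geq0$. When we add $B_r$,
the points of $B_r\setminus\Sigma$ that lie in $\Omega$ leave the
symmetric difference and the others enter it. Thus
\[
  \Delta E(r)=\Per(\Sigma\cup B_r)-\Per(\Sigma)
  +\lambda\big(2|B_r\setminus(\Sigma\cup\Omega)|-v(r)\big).
\]
The measure $|B_r\setminus(\Sigma\cup\Omega)|$ is at most
$|B_r\setminus\Omega|$, and also at most $v(r)$. We combine the first
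bound with~(\ref{eq:cut1}) and the second with~(\ref{eq:cut2}). Since
$n=\lambda R$, this yields
\begin{align}
  0\leq\Delta E(r)&\leq2\lambda|B_r\setminus\Omega|
    -\lambda\Big(1-\frac Rr\Big)v(r)
    &&\text{for every }r>0,\label{eq:A}\\
  0\leq\Delta E(r)&\leq2v'(r)-\Per(B_r\setminus\Sigma)+\frac nR\,v(r)
    &&\text{for a.e. }r>0.\label{eq:B}
\end{align}

\medskip
{\noindent\bf Proof of Theorem~\ref{th:include}:} If
$B_R\subset\Omega$, then~(\ref{eq:A}) at $r=R$ says that $\Delta E(R)=0$.
The energy is unchanged when $\Sigma$ and $\Omega$ are both replaced by
their complements, so the second assertion follows from the first.
$\blacksquare$

\bigskip
{\noindent\bf Proof of Theorem~\ref{th:noise}:} Suppose that $v(s)>0$.
Write $v=\kappa\rho^n$, so that $\rho$ is positive, nondecreasing and
Lipschitz on $[s,\hat r]$. We have $v'=n\kappa\rho^{n-1}\rho'$ and,
by~(\ref{eq:iso}), $\Per(B_r\setminus\Sigma)\geq n\kappa\rho^{n-1}$.
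Dividing~(\ref{eq:B}) by $n\kappa\rho^{n-1}$ therefore gives
\begin{equation}
  \label{eq:rho}
  1\leq2\rho'+\frac\rho R\qquad\text{a.e. on }[s,\hat r].
\end{equation}
Averaging over this interval, we find
$1\leq\big(\frac2{\hat r-s}+\frac1R\big)\rho(\hat r)$. Now~(\ref{eq:A})
at $r=\hat r$ shows that
\[
  |B_{\hat r}\setminus\Omega|
  \geq\frac12\Big(1-\frac R{\hat r}\Big)\kappa\rho(\hat r)^n\geq\delta,
\]
contrary to the hypothesis. $\blacksquare$

\bigskip
{\noindent\bf Proof of Corollary~\ref{cor:between}:} The sets $U$ and
$V$ are open and disjoint, and each is a union of countably many of the
balls that define it. Let $U_k$ and $V_k$ be the unions of the first $k$
of these. By Theorem~\ref{th:include}, every
$(\Sigma\cup U_k)\setminus V_k$ is a minimizer. Their characteristic
functions converge pointwise to that of $(\Sigma\cup U)\setminus V$,
which is then a minimizer by lower semicontinuity and Fatou's lemma. This
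set contains $U$ and is disjoint from $V$, so its boundary meets neither.
$\blacksquare$

\section{Discussion}
\label{sec:disc}

The closest earlier work is~\cite{vixie}, and we know of no other
published proof of its second theorem. We owe to it the competitors
$\Sigma\cup B_r$, and also the plan of showing that $v$ is small at one
radius and hence zero at a smaller one. Three parts of that proof are no
longer needed.
\begin{itemize}
\item[(1)] In~\cite{vixie}, $\Delta E$ is computed exactly, using the
  structure theorem for sets of finite perimeter and a calculus of
  measure theoretic boundaries. The formula can fail at countably many
  radii, so each theorem requires an approximation by good radii. An
  upper bound for $\Delta E$ is enough, and Lemma~\ref{lem:cut} obtains
  one without reference to the boundary of $\Sigma$.
\item[(2)] The smallness of $v$ is derived there from the sharp
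  isoperimetric inequality for $B_r\cap\Sigma$. This leads to a
  polynomial inequality of degree $n$ with two branches of solutions,
  and the roots must be studied at two radii to exclude the wrong
  branch. All of this is replaced by the single
  inequality~(\ref{eq:A}). The resulting bound
  $v(\hat r)\leq2|B_{\hat r}\setminus\Omega|/(1-R/\hat r)$ has a worse
  constant than Vixie's when $\hat r$ is close to $R$, which affects
  only the value of $\delta$.
\item[(3)] The last stage there uses the relative isoperimetric
  inequality, conditions ensuring that $B_r\setminus\Sigma$ is the
  smaller part of the ball, and comparison with the solution of a
  nonlinear differential equation. Here we average~(\ref{eq:rho}), which
  holds with no smallness condition.
\end{itemize}

The individual ingredients are classical. The field $x/r$ is the
standard calibration of a ball; see Meyer~\cite{meyer}
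and~\cite[Section 2.3]{cdpp}. Inequality~(\ref{eq:cut1}) expresses the
known fact that a ball has variational mean curvature $n/r$. The shortest
earlier route to Theorem~\ref{th:include} that we know combines the
submodularity of perimeter with the sharp isoperimetric inequality, as in
the comparison with balls of Iglesias and
Mercier~\cite[Lemma 3.4 and Example 3.5]{im}. Applying the calibration
directly to the mollified set lets us do without both.

The passage from~(\ref{eq:cut2}) to~(\ref{eq:rho}) is De Giorgi's
argument for volume density estimates (see~\cite[Chapters 16 and
21]{maggi}, and~\cite{cdpp} for its use in denoising). Some step of this
strength is unavoidable, because Theorem~\ref{th:noise} contains such an
estimate. Indeed, let $\Sigma$ have finite perimeter and satisfy
$\Per(\Sigma)\leq\Per(G)+\Lambda|G\vartriangle\Sigma|$ for all $G$. Then
$\Sigma$ is a minimizer for $\Omega=\Sigma$ and every
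$\lambda\geq\Lambda$. Taking $\hat r=2R$ and $s=R$, we see that
$|B_{2R}\setminus\Sigma|<\frac\kappa4(R/3)^n$ forces
$|B_R\setminus\Sigma|=0$ at every scale $R\leq n/\Lambda$.

\begin{thebibliography}{99}

\bibitem{allard} W.~K. Allard. Total variation regularization for image
  denoising, I. Geometric theory. {\em SIAM J. Math. Anal.},
  39(4):1150--1190, 2007.

\bibitem{alliney} S.~Alliney. A property of the minimum vectors of a
  regularizing functional defined by means of the absolute norm. {\em
  IEEE Trans. Signal Process.}, 45:913--917, 1997.

\bibitem{cdpp} A.~Chambolle, V.~Duval, G.~Peyr\'e, and C.~Poon. Geometric
  properties of solutions to the total variation denoising problem. {\em
  Inverse Problems}, 33(1):015002, 2017. arXiv:1602.00087.

\bibitem{ce} T.~F. Chan and S.~Esedo\={g}lu. Aspects of total variation
  regularized $L^1$ function approximation. {\em SIAM J. Appl. Math.},
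  65(5):1817--1837, 2005.

\bibitem{csc} T.~Coulhon and L.~Saloff-Coste. Isop\'erim\'etrie pour les
  groupes et les vari\'et\'es. {\em Rev. Mat. Iberoamericana},
  9(2):293--314, 1993.

\bibitem{dag} V.~Duval, J.-F. Aujol, and Y.~Gousseau. The TVL1 model: a
  geometric point of view. {\em Multiscale Model. Simul.},
  8(1):154--189, 2009.

\bibitem{eg} L.~C. Evans and R.~F. Gariepy. {\em Measure Theory and Fine
  Properties of Functions}. CRC Press, 1992.

\bibitem{im} J.~A. Iglesias and G.~Mercier. Convergence of level sets in
  total variation denoising through variational curvatures in unbounded
  domains. {\em SIAM J. Math. Anal.}, 53(2):1509--1545, 2021.
  arXiv:2005.13910.

\bibitem{maggi} F.~Maggi. {\em Sets of Finite Perimeter and Geometric
  Variational Problems}. Cambridge University Press, 2012.

\bibitem{meyer} Y.~Meyer. {\em Oscillating Patterns in Image Processing
  and Nonlinear Evolution Equations}. American Mathematical Society, 2001.

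\bibitem{nikolova} M.~Nikolova. Minimizers of cost-functions involving
  nonsmooth data-fidelity terms. {\em SIAM J. Numer. Anal.},
  40:965--994, 2002.

\bibitem{rof} L.~Rudin, S.~Osher, and E.~Fatemi. Nonlinear total variation
  based noise removal algorithms. {\em Physica D}, 60:259--268, 1992.

\bibitem{vixie} K.~R. Vixie. Some properties of minimizers for the
  Chan-Esedo\={g}lu $L^1$TV functional. arXiv:0710.3980, 2007.

\end{thebibliography}

\end{document}
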